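# A Short Proof of Asymptotic Normality in High-Dimensional Expected Shortfall Regression with Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Bradic, Tan and Zhou (2025) proved that a debiased two-step Huber estimator of a linear functional of sparse expected shortfall regression coefficients is asymptotically normal. We give a short, self-contained proof of this theorem, for the same estimator and under the same scaling condition. The error in each generated response is a linear term minus a nonnegative remainder, and the basic inequality for the quantile lasso already bounds the average of these remainders. Consequently, neither the second regression nor the debiasing step needs an empirical process argument. The proof also dispenses with the upper bound on the error density, the third-moment condition on the design, and the condition on the $\ell_1$-to-$\ell_2$ ratio of the loading vector.

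**Keywords:** basic inequality, debiased lasso, expected shortfall, Huber loss, quantile regression

## 1. Introduction

The expected shortfall (ES) of a response at level $\alpha\in(0,1)$ is its mean below the $\alpha$-quantile. To relate this tail average to covariates $X\in\mathbb R^p$, one models the conditional quantile and the conditional ES together:

$$
Q_\alpha(Y|X)=X^{\rm T}\beta^*,\qquad \mathbb E\{Y\mid Y\le Q_\alpha(Y|X),X\}=X^{\rm T}\theta^*. \tag{1}
$$

Barendse (2020) proposed to estimate $\beta^*$ first and then regress a generated response on $X$. He et al. (2023) used the Huber loss in the second step, while Barendse (2023) and Zhang et al. (2023) added $\ell_1$-penalties for sparse models. Wu et al. (2025) combined these two modifications and constructed a debiased estimator of $a^{\rm T}\theta^*$. Their main result, Theorem 6, states that it is asymptotically normal under a conditional third moment whenever $\bar s\log p=o(\sqrt n)$, where $\bar s$ bounds the sparsity of $\beta^*$ and $\theta^*$.

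The difficulty is that all the steps use the same sample. Wu et al. (2025) therefore control the score uniformly over neighborhoods of $(\beta^*,\theta^*)$, in an argument supported by ten lemmas. Four of these bound suprema of empirical processes (their Lemmas 13, 16, 18 and 22), the last by Bousquet's inequality and a Gaussian comparison. Two more expand the population Huber score (Lemmas 17 and 21).

Later work has extended the method. Rao et al. (2026) and Wang et al. (2026) treat streaming data, again with bounds over neighborhoods of $\beta^*$, and assume a bounded error density and bounded design kurtosis. The latter paper allows any error moment of order greater than two, with a smoothed first step. Du et al. (2026) study out-of-sample tests for dependent data.

In this paper, we replace the uniform analysis of the score by one deterministic inequality, displayed in (5) below. It bounds the nonlinear effect of the first step by a quantity that the quantile lasso makes small through its own optimality. A single linearization of the Huber score then gives the gradient bound and the curvature for the second step, and also the Bahadur representation. Two lemmas suffice, and the only empirical process left is the usual one for the quantile lasso.

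The ingredients have earlier sources. The link between ES and the check loss appears in Rockafellar and Uryasev (2000) and Bassett et al. (2004), and the formula for the remainder is due to Knight (1998). Dorn et al. (2021) exploit the one-sided effect of a wrong quantile at the population level. Lemmas 6 and 7 are standard lasso arguments (van de Geer, 2008; Bickel et al., 2009; Belloni and Chernozhukov, 2011), which we prove here. Separating the observations with large errors is familiar in adaptive Huber regression (Sun et al., 2020). The debiasing decomposition follows Zhang and Zhang (2014) and Javanmard and Montanari (2014), and the use of an extra constraint to bound the variance from below follows Cai et al. (2021). Our contribution is to use the sign of the remainder within the sample, together with the basic inequality, to control the generated responses.

**Notations:** We write $\mathbb P_nV=n^{-1}\sum_{i=1}^nV_i$, even when $V_i$ depends on the whole sample. The largest absolute entry of a matrix $M$ is $\|M\|_{\max}$, and $\|b\|_0$ counts the nonzero entries of $b$. We set $\Sigma=\mathbb E(XX^{\rm T})$ and $\widehat\Sigma=\mathbb P_nXX^{\rm T}$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the fixed constants in the assumptions and tuning rules.

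## 2. Preliminaries

### 2.1 Joint Model and Residuals

Let $(Y_i,X_i)$, $1\le i\le n$, be independent copies of $(Y,X)$ satisfying (1). Suppose that $\|\beta^*\|_0\le s_\beta$ and $\|\theta^*\|_0\le s_\theta$ with $s_\beta,s_\theta\ge1$, and put $\bar s=\max(s_\beta,s_\theta)$. In terms of the check loss $\rho_\alpha(x)=x\{\alpha-\mathbb 1(x<0)\}$, the generated response is

$$
Z_i(\beta):=\min(Y_i-X_i^{\rm T}\beta,0)+\alpha X_i^{\rm T}\beta=\alpha Y_i-\rho_\alpha(Y_i-X_i^{\rm T}\beta). \tag{2}
$$

Define

$$
\varepsilon_i=Y_i-X_i^{\rm T}\beta^*,\qquad \zeta_i=\alpha-\mathbb 1(\varepsilon_i\le0),\qquad \xi_i=Z_i(\beta^*)-\alpha X_i^{\rm T}\theta^*,
$$

and let $\varepsilon_-=\min(\varepsilon,0)$. Throughout, $\varepsilon$ has a conditional density given $X$. Model (1) then gives $\mathbb E(\zeta|X)=0$ and $\xi=\varepsilon_--\mathbb E(\varepsilon_-|X)$.

### 2.2 A Deterministic Form of Neyman Orthogonality

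The remainder in the linear expansion of the check loss is

$$
D(\varepsilon,x):=\rho_\alpha(\varepsilon-x)-\rho_\alpha(\varepsilon)+\zeta x=\int_0^x\{\mathbb 1(\varepsilon\le v)-\mathbb 1(\varepsilon\le0)\}\,{\rm d}v. \tag{3}
$$

It is $1$-Lipschitz in $x$ and satisfies $0\le D(\varepsilon,x)\le|x|$. By (2), for every $\delta\in\mathbb R^p$,

$$
Z_i(\beta^*+\delta)-Z_i(\beta^*)=\zeta_iX_i^{\rm T}\delta-D(\varepsilon_i,X_i^{\rm T}\delta). \tag{4}
$$

Suppose that $\|X_i\|_\infty\le B$. Multiply (4) by $X_i$ and average. Because $D\ge0$,

$$
\big\|\mathbb P_n\{Z(\beta^*+\delta)-Z(\beta^*)\}X\big\|_\infty\le\|\mathbb P_n\zeta XX^{\rm T}\|_{\max}\|\delta\|_1+B\,\mathbb P_nD(\varepsilon,X^{\rm T}\delta). \tag{5}
$$

The matrix on the right has mean zero and does not involve $\delta$. The last average is the Bregman divergence of the empirical quantile loss, which is exactly what the basic inequality for the first step controls.

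## 3. The Debiased Two-Step Estimator

We recall the procedure of Wu et al. (2025). Let $\psi_\tau(x)={\rm sign}(x)\min(|x|,\tau)$, and let $\ell_\tau(x)=\int_0^x\psi_\tau(v)\,{\rm d}v$ be the Huber loss. The two regressions are

$$
\widehat\beta\in\operatorname*{argmin}_\beta\big\{\mathbb P_n\rho_\alpha(Y-X^{\rm T}\beta)+\lambda_q\|\beta\|_1\big\}, \tag{6}
$$

$$
\widehat\theta\in\operatorname*{argmin}_\theta\big\{\mathbb P_n\ell_\tau(Z(\widehat\beta)-\alpha X^{\rm T}\theta)+\alpha\lambda_e\|\theta\|_1\big\}. \tag{7}
$$

Given a nonzero loading vector $a$ and a constant $C_a$, let $\widehat u$ minimize $u^{\rm T}\widehat\Sigma u$ subject to

$$
\|a-\widehat\Sigma u\|_\infty\le\rho\|a\|_2,\qquad\|u\|_1\le C_a\|a\|_2,\qquad\big|a^{\rm T}\widehat\Sigma u-\|a\|_2^2\big|\le\rho'\|a\|_2^2. \tag{8}
$$

Put $w_i=X_i^{\rm T}\widehat u$. The objective is strictly convex in $(X_i^{\rm T}u)_{i\le n}$, so these weights are determined by the covariates even if $\widehat u$ is not unique. If (8) is infeasible, set $\widehat u=0$ and read undefined ratios as zero.

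With $\widehat\xi_i=Z_i(\widehat\beta)-\alpha X_i^{\rm T}\widehat\theta$, the estimator of $\omega^*=a^{\rm T}\theta^*$ and its variance factor are

$$
\widehat\omega=a^{\rm T}\widehat\theta+\alpha^{-1}\mathbb P_nw\,\psi_\tau(\widehat\xi),\qquad s^2(\widehat u)=\frac1n\sum_{i=1}^nw_i^2\,\mathbb E(\xi_i^2|X_i).
$$

## 4. Theoretical Analysis

We first state finite-sample error bounds for the two regressions, and then turn to inference. The constants in the conditions do not depend on $n$ or $p$, and the tuning parameters are nonrandom.

### 4.1 Non-Asymptotic Error Bounds

**Condition 1** *Almost surely $\|X\|_\infty\le B$, where $B\ge1$. The eigenvalues of $\Sigma$ lie in $[\underline\kappa^2,\overline\kappa^2]$, where $\underline\kappa>0$.*

**Condition 2** *For some $f_0,h>0$, the conditional density of $\varepsilon$ given $X$ is almost surely at least $f_0$ on $[-h,h]$.*

**Condition 3** *Almost surely ${\rm var}(\varepsilon_-|X)\le\overline\sigma^2$.*

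For $t\ge\log(2p)$, write $\eta=\sqrt{t/n}$. Fix any $A_0\ge1$ and put $K=14A_0B^2(1+\overline\sigma^2)$. For an arbitrary constant $A$, we consider tuning parameters satisfying

$$
A_0^{-1}\le\tau\eta\le A_0,\qquad 2K\eta\le\lambda_q\le A\eta,\qquad4K\eta\le\lambda_e\le A\eta,\qquad\rho\le A\eta. \tag{9}
$$

**Proposition 1** *Under Conditions 1–3 and (9), there are constants $c,C$ with the following property. If $\bar s\eta\le c$, then on an event $\mathcal E$ of probability at least $1-4e^{-t}$,*

$$
\|\widehat\beta-\beta^*\|_m\le Cs_\beta^{1/m}\eta\quad\text{and}\quad\alpha\|\widehat\theta-\theta^*\|_m\le Cs_\theta^{1/m}\eta\qquad\text{for }m=1,2.
$$

### 4.2 Asymptotic Normality

The same event gives a Bahadur representation.

**Theorem 2** *In the setting of Proposition 1, if $\mathcal E$ occurs and (8) is feasible, then*

$$
\big|\alpha(\widehat\omega-\omega^*)-\mathbb P_nw\,\psi_\tau(\xi)\big|\le C\|a\|_2\,\bar s\eta^2.
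$$

We now state the main theorem.

**Theorem 3** *Suppose that Conditions 1 and 2 hold and that $\mathbb E(|\varepsilon_-|^3|X)\le\alpha_3$ almost surely, so that Condition 3 holds with $\overline\sigma=\alpha_3^{1/3}$. Let (9) hold with $t=\log(2p)$, and let $\limsup\rho'<1$. Suppose that $n,p\to\infty$ with $\bar s\log p=o(\sqrt n)$.*

*(i) If $\|\Sigma^{-1}a\|_1\le C_a\|a\|_2$, $\rho\ge KC_a\eta$ and $\sqrt n\rho'\to\infty$, then (8) is feasible with probability tending to one.*

*(ii) Whenever (8) is feasible with probability tending to one,*

$$
\alpha\sqrt n\,(\widehat\omega-\omega^*)/s(\widehat u)\xrightarrow{\rm d}\mathcal N(0,1).
$$

**Remark 4** Theorem 3 contains Theorem 6 of Wu et al. (2025). Their Condition 1 includes ours. Their Condition 2 requires $f_{\varepsilon|X}(0)\ge\underline f$ and $|f_{\varepsilon|X}(x)-f_{\varepsilon|X}(0)|\le l_0|x|$, which gives ours with $f_0=\underline f/2$ and $h=\underline f/(2l_0)$. We do not need their bound on the design moment $\kappa_3$, their Condition 3, or their assumption $\|a\|_1/\|a\|_2=o(\sqrt{n/\log p})$.

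The tuning orders also agree, since the term $s_\beta\log(p)/n$ in their $\lambda_e$ is $o(\eta)$. In both papers, $\lambda_q$, $\lambda_e$ and $\rho$ need sufficiently large leading constants; see their (21), (23) and Appendix C.7. We use the lower bound on $\lambda_q$ only to ensure $\lambda_q\ge2\|\mathbb P_n\zeta X\|_\infty$, the event on which their proof also works. Their feasibility argument takes $\rho'\gtrsim\eta\|a\|_1/\|a\|_2$, which implies $\sqrt n\rho'\to\infty$.

To construct tests and confidence intervals, Wu et al. (2025) estimate $s^2(\widehat u)$ by $\widehat s_\gamma^{\,2}=\mathbb P_nw^2\psi_\gamma^2(\widehat\xi)$ with $\gamma\asymp(n/\log p)^{1/3}$. Any diverging truncation level suffices.

**Corollary 5** *In the setting of Theorem 3(ii), let $\gamma\to\infty$. Then $\widehat s_\gamma/s(\widehat u)\to1$ in probability, and hence $\alpha\sqrt n(\widehat\omega-\omega^*)/\widehat s_\gamma\xrightarrow{\rm d}\mathcal N(0,1)$.*

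## 5. Discussion

The proof rests on the fact that the same check loss defines both the first-step estimator and the generated response. Optimality in the first step therefore controls the error passed to the second, within the observed sample.

This also marks the scope of the argument. We use that $\widehat\beta$ solves (6) with $\lambda_q\asymp\eta$ and that $\bar s\eta$ is small, both of which hold under the hypotheses of the normality theorem. Some intermediate results of Wu et al. (2025) apply more widely. Their Theorems 3 and 5 allow general radii for the preliminary errors, and their quantile bound needs only $s_\beta\log p\lesssim n$. We do not reprove those more general forms.

## Appendix A. Auxiliary Lemmas

The first lemma is deterministic and serves both regressions.

**Lemma 6** *Let $L:\mathbb R^p\to\mathbb R$ be convex, let $g\in\partial L(0)$, and put $R(d)=L(d)-L(0)-g^{\rm T}d$. Let $\widehat d$ minimize $L(d)+\lambda\|b+d\|_1$, where $\lambda>0$, $\lambda\ge2\|g\|_\infty$, and $\|b\|_0\le k$ with $k\ge1$.*

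*(a) We have $R(\widehat d)\le2\lambda\|\widehat d\|_1$.*

*(b) Let $\mu,\nu>0$ and $r=17k(2\lambda+\nu)/\mu$. If $R(d)\ge\mu\|d\|_2^2-\nu r$ whenever $\|d\|_1\le r$, then $\|\widehat d\|_1\le r$ and $\|\widehat d\|_2\le r/\sqrt k$.*

The second contains all the concentration bounds we need. No estimator appears in it.

**Lemma 7** *Suppose that Conditions 1–3 hold, $\eta\le1$, and $A_0^{-1}\le\tau\eta\le A_0$. Put $G=\mathbb P_n\psi_\tau(\xi)X$.*

*(a) With probability at least $1-3e^{-t}$, each of the following is at most $K\eta$:*

$$
\|\mathbb P_n\zeta X\|_\infty,\qquad\|\mathbb P_n\zeta XX^{\rm T}\|_{\max},\qquad\|\widehat\Sigma-\Sigma\|_{\max},\qquad\|G\|_\infty,\qquad\mathbb P_n\mathbb 1(|\xi|>\tau/2).
$$

*(b) For each fixed $r\in(0,h/B]$, with probability at least $1-e^{-t}$,*

$$
\mathbb P_nD(\varepsilon,X^{\rm T}\delta)\ge\tfrac12f_0\underline\kappa^2\|\delta\|_2^2-4B\eta r\qquad\text{for all }\|\delta\|_1\le r.
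$$

## Appendix B. Proof of Main Results

Write $\widehat\delta=\widehat\beta-\beta^*$, $\widehat d=\alpha(\widehat\theta-\theta^*)$ and $e_i=Z_i(\widehat\beta)-Z_i(\beta^*)$. Then $\widehat\xi_i=\xi_i+e_i-X_i^{\rm T}\widehat d$. Since $\rho_\alpha$ is $1$-Lipschitz, (2) gives $|e_i|\le B\|\widehat\delta\|_1$.

### B.1 Proof of Proposition 1

*Step 1: the quantile regression.* Take $L(\delta)=\mathbb P_n\rho_\alpha(\varepsilon-X^{\rm T}\delta)$ and $b=\beta^*$. By (3), $g=-\mathbb P_n\zeta X$ is a subgradient at zero, and $R(\delta)=\mathbb P_nD(\varepsilon,X^{\rm T}\delta)$.

Set $\mu=f_0\underline\kappa^2/2$, $\nu=4B\eta$ and $r=17s_\beta(2\lambda_q+\nu)/\mu$. Then $r\le Cs_\beta\eta\le\min(1,h/B)$ when $c$ is small. Let $\mathcal E$ be the intersection of the two events in Lemma 7, with this $r$, and work on $\mathcal E$ from now on. Lemma 6(b) gives both bounds on $\widehat\delta$, and in particular $\|\widehat\delta\|_1\le1$.

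Lemma 6(a) gives $\mathbb P_nD(\varepsilon,X^{\rm T}\widehat\delta)\le2\lambda_q\|\widehat\delta\|_1$. Substituting this into (5), we obtain

$$
\|\mathbb P_neX\|_\infty\le(K\eta+2B\lambda_q)\|\widehat\delta\|_1\le C\eta\|\widehat\delta\|_1. \tag{10}
$$

*Step 2: linearization of the score.* Define $\Psi(d)=\mathbb P_n\psi_\tau(\xi+e-X^{\rm T}d)X$. For small $c$ we have $\tau\ge4B$. Thus, if $\|d\|_1\le1$, the shifts $v_i=e_i-X_i^{\rm T}d$ satisfy

$$
|v_i|\le B(\|\widehat\delta\|_1+\|d\|_1)\le\tau/2.
$$

The function $\psi_\tau(x)-x$ is $1$-Lipschitz and vanishes on $[-\tau,\tau]$, so

$$
|\psi_\tau(\xi_i+v_i)-\psi_\tau(\xi_i)-v_i|\le|v_i|\,\mathbb 1(|\xi_i|>\tau/2).
$$

By Lemma 7(a), it follows that $\|\Psi(d)-G-\mathbb P_nvX\|_\infty\le B^2K\eta(\|\widehat\delta\|_1+\|d\|_1)$. Since $\mathbb P_nvX=\mathbb P_neX-\widehat\Sigma d$, (10) yields

$$
\|\Psi(d)-G+\widehat\Sigma d\|_\infty\le C\eta\,(\|\widehat\delta\|_1+\|d\|_1)\qquad\text{for all }\|d\|_1\le1. \tag{11}
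$$

*Step 3: the ES regression.* Now take $L(d)=\mathbb P_n\ell_\tau(\xi+e-X^{\rm T}d)$, whose gradient is $-\Psi(d)$. By (7), $\widehat d$ minimizes $L(d)+\lambda_e\|\alpha\theta^*+d\|_1$. For small $c$, (11) at $d=0$ gives

$$
\|\Psi(0)\|_\infty\le K\eta+Cs_\beta\eta^2\le2K\eta\le\lambda_e/2.
$$

For $\|d\|_1\le1$, (11) and the bound $d^{\rm T}\widehat\Sigma d\ge\underline\kappa^2\|d\|_2^2-K\eta\|d\|_1^2$ give

$$
R(d)=\int_0^1d^{\rm T}\{\Psi(0)-\Psi(xd)\}\,{\rm d}x\ge\tfrac12d^{\rm T}\widehat\Sigma d-C\eta\|d\|_1\ge\tfrac12\underline\kappa^2\|d\|_2^2-C\eta\|d\|_1.
$$

Apply Lemma 6(b) with $k=s_\theta$, $\mu=\underline\kappa^2/2$ and $\nu=C\eta$. Its radius satisfies $r\le Cs_\theta\eta\le1$ for small $c$, so its hypothesis holds. This gives both bounds on $\widehat d$, and $\|\widehat d\|_1\le1$. ∎

### B.2 Proof of Theorem 2

By definition, $\alpha(\widehat\omega-\omega^*)=a^{\rm T}\widehat d+\widehat u^{\rm T}\Psi(\widehat d)$ and $\mathbb P_nw\,\psi_\tau(\xi)=\widehat u^{\rm T}G$. Their difference equals

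$$
(a-\widehat\Sigma\widehat u)^{\rm T}\widehat d+\widehat u^{\rm T}\{\Psi(\widehat d)-G+\widehat\Sigma\widehat d\}.
$$

By (8), (11) and Proposition 1, its absolute value is at most

$$
C\|a\|_2\,\eta(\|\widehat\delta\|_1+\|\widehat d\|_1)\le C\|a\|_2\,\bar s\eta^2.\qquad∎
$$

### B.3 Proof of Theorem 3

By homogeneity, assume $\|a\|_2=1$. The scaling condition gives $\bar s\eta\to0$ and $\sqrt n\,\bar s\eta^2\to0$. In particular, Proposition 1 applies for large $n$, with $\mathbb P(\mathcal E)\ge1-2/p$.

*Part (i).* The vector $u^*=\Sigma^{-1}a$ satisfies the second constraint in (8). On $\mathcal E$ it satisfies the first, because $\|(\Sigma-\widehat\Sigma)u^*\|_\infty\le KC_a\eta$. The average $a^{\rm T}\widehat\Sigma u^*=\mathbb P_n(X^{\rm T}a)(X^{\rm T}u^*)$ has mean $1$ and variance at most $(BC_a\overline\kappa)^2/n$. By Chebyshev's inequality, the third constraint also holds with probability tending to one.

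*Part (ii).* We first bound $s(\widehat u)$ from below. The Cauchy–Schwarz inequality gives $\{\mathbb E(\varepsilon_-|X)\}^2\le\alpha\,\mathbb E(\varepsilon_-^2|X)$. By Condition 2,

$$
\mathbb E(\xi^2|X)\ge(1-\alpha)\mathbb E(\varepsilon_-^2|X)\ge(1-\alpha)f_0h^3/3=:\sigma_0^2.
$$

When (8) is feasible and $\rho'<1$, its third constraint therefore implies

$$
(1-\rho')^2\le(a^{\rm T}\widehat\Sigma\widehat u)^2\le(a^{\rm T}\widehat\Sigma a)(\widehat u^{\rm T}\widehat\Sigma\widehat u)\le(a^{\rm T}\widehat\Sigma a)\,s^2(\widehat u)/\sigma_0^2.
$$

Since $\mathbb E(a^{\rm T}\widehat\Sigma a)\le\overline\kappa^2$, Markov's inequality shows that $1/s(\widehat u)=O_{\mathbb P}(1)$.

Next we remove the truncation. We have $|w_i|\le BC_a$, $\mathbb E(|\xi|^3|X)\le8\alpha_3$ and $|\psi_\tau(x)-x|\le|x|^3/\tau^2$. Hence $\mathbb E|\mathbb P_nw\{\psi_\tau(\xi)-\xi\}|\le C\eta^2$. Together with Theorem 2, this gives

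$$
\frac{\alpha\sqrt n(\widehat\omega-\omega^*)}{s(\widehat u)}=\sum_{i=1}^nW_i+o_{\mathbb P}(1),\qquad W_i=\frac{w_i\xi_i}{\sqrt n\,s(\widehat u)}.
$$

Condition on covariates $\mathcal X=(X_1,\dots,X_n)$ for which (8) is feasible. The $W_i$ are then independent and centered, and their variances sum to one. For such variables, the Berry–Esseen inequality (Petrov, 1995, Chapter 5) states that

$$
\sup_x\Big|\mathbb P\Big(\sum_iW_i\le x\,\Big|\,\mathcal X\Big)-\Phi(x)\Big|\le C\sum_i\mathbb E(|W_i|^3|\mathcal X),
$$

where $\Phi$ is the standard normal distribution function. The right side is at most $Cn^{-1/2}s(\widehat u)^{-3}=o_{\mathbb P}(1)$. The left side never exceeds one and infeasibility has vanishing probability, so the expectation of the left side tends to zero. Thus $\sum_iW_i\xrightarrow{\rm d}\mathcal N(0,1)$, and Slutsky's theorem completes the proof. ∎

### B.4 Proof of Corollary 5

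Again let $\|a\|_2=1$. On $\mathcal E$,

$$
|\psi_\gamma(\widehat\xi_i)-\xi_i|\le|\widehat\xi_i-\xi_i|+|\psi_\gamma(\xi_i)-\xi_i|\le C\bar s\eta+\gamma^{-1/2}|\xi_i|^{3/2}.
$$

Since $\mathbb P_n|\xi|^3=O_{\mathbb P}(1)$, the triangle inequality in $L_2(\mathbb P_n)$ gives $\widehat s_\gamma=(\mathbb P_nw^2\xi^2)^{1/2}+o_{\mathbb P}(1)$.

Independent centered variables satisfy $\mathbb E|\sum_iV_i|^{3/2}\le2\sum_i\mathbb E|V_i|^{3/2}$ (von Bahr and Esseen, 1965). Applying this conditionally on $\mathcal X$ yields $\mathbb E|\mathbb P_nw^2\xi^2-s^2(\widehat u)|^{3/2}\le Cn^{-1/2}$. Hence $\widehat s_\gamma-s(\widehat u)=o_{\mathbb P}(1)$, and the claim follows from $1/s(\widehat u)=O_{\mathbb P}(1)$. ∎

## Appendix C. Proof of Technical Lemmas

### C.1 Proof of Lemma 6

Let $S$ be the support of $b$, and let $d$ lie on the segment from $0$ to $\widehat d$. By convexity, the objective at $d$ is no larger than at $0$. Therefore

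$$
0\le R(d)\le-g^{\rm T}d+\lambda(\|d_S\|_1-\|d_{S^c}\|_1)\le2\lambda\|d_S\|_1-\tfrac\lambda2\|d\|_1.
$$

This shows that $R(d)\le2\lambda\|d\|_1$, which proves (a), and that $\|d\|_1\le4\sqrt k\|d\|_2$.

For (b), any point $d$ of the segment with $\|d\|_1\le r$ satisfies

$$
\|d\|_2^2\le(2\lambda+\nu)r/\mu=r^2/(17k),
$$

and hence $\|d\|_1\le4r/\sqrt{17}<r$. The segment starts at the origin and never meets the sphere $\|d\|_1=r$. So $\widehat d$ lies inside that sphere, and the last display applies to it. ∎

### C.2 Proof of Lemma 7

*Part (a).* Let $M=K/7$. The five quantities have at most $5p^2$ entries in total. Each entry is an average of independent copies of a variable $V$ with

$$
|V|\le M/\eta,\qquad\mathbb EV^2\le M^2,\qquad|\mathbb EV|\le M\eta.
$$

Indeed, for the first three quantities $V$ is centered and $|V|\le2B^2$. For the fourth, $|V|\le B\tau$ and $\mathbb EV^2\le B^2\overline\sigma^2$. Moreover, $\mathbb E(\xi|X)=0$ and $|\psi_\tau(x)-x|\le x^2/\tau$ give $|\mathbb EV|\le B\overline\sigma^2/\tau$. For the fifth, $0\le V\le1$ and $\mathbb EV\le2\overline\sigma/\tau$.

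Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states that if $|V|\le b$, then

$$
|\mathbb P_nV-\mathbb EV|\le\sqrt{2x\,\mathbb EV^2/n}+bx/n
$$

with probability at least $1-2e^{-x}$. Taking $x=3t$ gives $|\mathbb P_nV|\le(1+\sqrt6+3)M\eta\le K\eta$. The total failure probability is at most $10p^2e^{-3t}\le3e^{-t}$.

*Part (b).* If $\|\delta\|_1\le r$, then $|X^{\rm T}\delta|\le Br\le h$. By (3) and Condition 2,

$$
\mathbb ED(\varepsilon,X^{\rm T}\delta)\ge\tfrac12f_0\,\mathbb E(X^{\rm T}\delta)^2\ge\tfrac12f_0\underline\kappa^2\|\delta\|_2^2.
$$

It remains to bound $\Omega=\sup_{\|\delta\|_1\le r}(\mathbb E-\mathbb P_n)D(\varepsilon,X^{\rm T}\delta)$. Let $\pi_i$ be independent uniform signs, independent of the data. The contraction principle states that

$$
\mathbb E\sup_{x\in T}\sum_i\pi_i\varphi_i(x_i)\le\mathbb E\sup_{x\in T}\sum_i\pi_ix_i
$$

for bounded $T\subset\mathbb R^n$ and $1$-Lipschitz functions $\varphi_i$ vanishing at zero. Symmetrization, contraction and the sub-Gaussian maximal inequality (Boucheron et al., 2013, Sections 11.3 and 2.5) give, in that order,

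$$
\mathbb E\Omega\le2\,\mathbb E\sup_{\|\delta\|_1\le r}\mathbb P_n\pi D(\varepsilon,X^{\rm T}\delta)\le2r\,\mathbb E\|\mathbb P_n\pi X\|_\infty\le2Br\sqrt{2\log(2p)/n}.
$$

Since $0\le D(\varepsilon,X^{\rm T}\delta)\le Br$, replacing one observation changes $\Omega$ by at most $Br/n$. The bounded differences inequality (Boucheron et al., 2013, Theorem 6.2) then gives

$$
\Omega\le\mathbb E\Omega+Br\sqrt{t/(2n)}\le4B\eta r
$$

with probability at least $1-e^{-t}$. ∎
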